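# Extremal Properties of the Three-Parametric Marcenko–Pastur Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hydrodynamic limit of the Wishart process with rectangularity $r\in(0,1]$ carries an initial distribution $\xi$ on $[0,\infty)$ to a density $\rho_\xi(x;r,t)$. Endo and Katori solved the case $\xi=\delta_a$, the three-parametric Marcenko–Pastur (MP) density, and computed its critical exponents and amplitudes. We prove sharp bounds on how far other initial distributions can go beyond this solution. For $r<1$ and every $\xi$, we show that $x^2\rho_\xi^2|\partial_x\rho_\xi|\le 1/\{4\pi^3(1-r)r^2t^2\}$ wherever $\rho_\xi>0$, and that equality is attained only for $\xi=\delta_0$. For $a\le rt$, the three-parametric MP density dominates on $(0,(1+11r/16)t]$ every density whose initial distribution has harmonic mean at least $a$. For $r=1$, its critical amplitude $\sqrt3/(2\pi)$ gives an optimal bound for every $\xi$, at all $x>0$ and all times up to the critical time. Finally, we determine the exact uniform modulus of continuity of free convolutions with the semicircle law. The best constant in Biane's cube-root estimate is $2^{-1/6}/\pi$, which lies strictly between the critical amplitude and Biane's constant.

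## 1 Introduction and Main Results

### 1.1 Marcenko–Pastur law with an external source

Let $M\ge N$ and consider the $M\times N$ random matrix $K=K_0+\sqrt t\,W$, $t>0$. Here $K_0$ is deterministic and $W$ has independent centered complex Gaussian entries of variance one. Suppose that $N/M\to r\in(0,1]$ and that the empirical eigenvalue distribution of $K_0^\dagger K_0/M$ converges to a probability measure $\xi$ on $\mathbb R_{\ge0}$. Then the empirical eigenvalue distribution of $K^\dagger K/M$ has a deterministic limit. We write $G(z)$ for the Green's function of this limit, that is, the integral of $1/(z-x)$ against it. We use two results of Dozier and Silverstein.

**(F1)** [6] For $z\in\mathbb C^+:=\{\Im z>0\}$, $G=G(z)$ is the unique solution of
$$
\frac{G}{1-rtG}=\int\frac{\xi(ds)}{z(1-rtG)^2-(1-r)t(1-rtG)-s}\tag{1.1}
$$
with $\Im G<0$ and $\Im(zG)\le0$.

**(F2)** [7] $G$ extends continuously to $\mathbb C^+\cup(0,\infty)$, and on $(0,\infty)$ the limit measure has the density $\rho_\xi(x;r,t)=-\Im G(x)/\pi$.

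The choice $\xi=\delta_0$ gives the Marcenko–Pastur (MP) law [12], dilated by $t$. On its support,
$$
\rho_{\delta_0}(x;r,t)=\frac{\sqrt{-x^2+2(1+r)tx-(1-r)^2t^2}}{2\pi rtx}.\tag{1.2}
$$
The case $\xi=\delta_a$ was studied by Blaizot, Nowak and Warchoł [5]. Endo and Katori [8] gave an explicit formula for $\rho(x;r,t,a):=\rho_{\delta_a}(x;r,t)$ and named it the *three-parametric MP density*. When $r=1$ and $a>0$, its support reaches the origin at the critical time $t=a$, and they found
$$
\rho(x;1,t,t)\simeq\frac{\sqrt3}{2\pi}\,t^{-2/3}x^{-1/3}\qquad\text{as }x\searrow0.\tag{1.3}
$$
They left the universality of these critical phenomena for later study. Functional equations for general initial distributions were subsequently given in [9].

### 1.2 Cube-root estimates for general initial distributions

For a probability measure $\mu$ on $\mathbb R$, let $p_\mu(x;t)$ be the density of the free convolution of $\mu$ with the centered semicircle law of variance $t$. Put
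$$
v_t(u)=\inf\Big\{v\ge0:\ t\!\int\!\frac{\mu(ds)}{(u-s)^2+v^2}\le1\Big\},\qquad
\psi_t(u)=u+t\!\int\!\frac{(u-s)\,\mu(ds)}{(u-s)^2+v_t(u)^2}.
$$

**(F3)** (Biane [4]) The map $\psi_t$ is an increasing homeomorphism of $\mathbb R$, and $p_\mu(\psi_t(u);t)=v_t(u)/(\pi t)$. The inequality defining $v_t(u)$ holds at $v=v_t(u)$, with equality if $v_t(u)>0$.

This setting contains the square case $r=1$. If $\mu$ is symmetric and its image under $s\mapsto s^2$ is $\xi$, then
$$
p_\mu(x;t)=|x|\,\rho_\xi(x^2;1,t),\tag{1.4}
$$
which is one half of the chiral density of [8] (see also [9]). By (F3), $p_\mu(0;t)>0$ if and only if $t$ exceeds the *harmonic mean*
$$
a(\xi):=\Big(\int\frac{\xi(ds)}{s}\Big)^{-1},
$$
taken to be $0$ if the integral diverges. Thus $a(\xi)$ is the critical time of $\xi$ when $r=1$.

Biane [4] also proved that $p_\mu^2|\partial_xp_\mu|\le1/(4\pi^3t^2)$ wherever $p_\mu>0$. Integration gives
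$$
|p_\mu(x;t)-p_\mu(y;t)|\le\frac{C}{\pi}\,t^{-2/3}|x-y|^{1/3}\tag{1.5}
$$
with $C=(3/4)^{1/3}$. Bercovici, Wang and Zhong [3] extended Biane's cusp estimates to additive and multiplicative free convolutions with freely infinitely divisible laws, and gave examples concerning their sharpness. Square-root and cube-root singularities were classified for quadratic vector equations in [1] and for Gram matrices in [2]. Recently Pesce [13] obtained $C^{1/3}$ regularity at almost all times by PDE methods that allow a drift.

The exponent $1/3$ is therefore well understood. We are concerned with the exact constants and with the initial distributions that attain them. To our knowledge, neither a sharp form of Biane's differential inequality for $r<1$ nor the best constant in (1.5) has been given before.

### 1.3 Main results

No assumption is made on the moments or supports of $\xi$ and $\mu$. Our first theorem says that no external source can make the density steeper than the MP law, in the following sense.

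**Theorem 1.1** *Let $r\in(0,1)$ and $t>0$, and let $\xi$ be a probability measure on $\mathbb R_{\ge0}$. At every $x>0$ with $\rho_\xi(x;r,t)>0$,*
$$
x^2\rho_\xi(x;r,t)^2\,\big|\partial_x\rho_\xi(x;r,t)\big|\le\frac1{4\pi^3(1-r)r^2t^2}.\tag{1.6}
$$
*Equality holds if and only if $\xi=\delta_0$ and $x=(1-r)^2t/(1+r\pm\sqrt{2r})$. Consequently*
$$
\big|\rho_\xi(x;r,t)^3-\rho_\xi(y;r,t)^3\big|\le\frac{3}{4\pi^3(1-r)r^2t^2}\Big|\frac1x-\frac1y\Big|,\qquad x,y>0,\tag{1.7}
$$
*and this constant is the best possible for each $r$ and $t$.*

**Remark 1** Taking $y$ to be an edge or a cusp, (1.7) gives a lower bound, independent of $\xi$, on the distance that the density needs to reach a given height. No bound of this form holds for $r=1$, since (1.2) then gives $\rho_{\delta_0}^3\asymp x^{-3/2}$ near the origin.

The second theorem characterizes the three-parametric MP densities with $a\le rt$ by a maximum property.

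**Theorem 1.2** *Let $r\in(0,1]$, $t>0$ and $0\le a\le rt$, and assume that $a(\xi)\ge a$.*

(i) *For each $x>0$ there is $a'\ge a$ such that $\rho_\xi(x;r,t)\le\rho(x;r,t,a')$.*

(ii) *If $0<x\le(1+\frac{11}{16}r)t$, then*
$$
\rho_\xi(x;r,t)\le\rho(x;r,t,a).
$$
*If the two sides are equal and positive at one such $x$, then $\xi=\delta_a$.*

For $r=1$, the asymptotic law (1.3) becomes a global inequality.

**Proposition 1.3** *Assume that $r=1$ and $0<t\le a(\xi)$. Put $x_*=(9-3\sqrt3)/2$.*

(i) *We have $\rho_\xi(x;1,t)\le\rho(x;1,t,t)$ for $0<x\le x_*t$. For each $x>x_*t$, this inequality fails for some $\xi=\delta_{a'}$ with $a'>t$.*

(ii) *For all $x>0$,*
$$
\rho_\xi(x;1,t)<\frac{\sqrt3}{2\pi}\,t^{-2/3}x^{-1/3}.
$$

**Remark 2** By (1.3), the bound in (ii) is optimal. Up to and including its critical time, no initial distribution produces a stronger divergence at the origin than the one found in [8], in either exponent or amplitude.

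By (1.4), Proposition 1.3 (ii) says that (1.5) holds with $C=\sqrt3/2$ when $\mu$ is symmetric, $y=0$ and $p_\mu(0;t)=0$. This suggests that $\sqrt3/2$ could be the best constant in (1.5). The next theorem shows that it is the right constant in the limit of short distances, but not globally. For $d>0$, define $\Omega(d)>0$ by
$$
\Omega(d)^2=\max_{U\ge d/2}\Big\{\sqrt{Ud\,(2+2U^2-Ud)}-U^2\Big\}.\tag{1.8}
$$
The maximum exists and is positive, since the expression is positive at $U=d$ and tends to $-\infty$ as $U\to\infty$.

**Theorem 1.4** (i) *For all $t,d>0$,*
$$
\sup_{\mu}\ \sup_{x\in\mathbb R}\ |p_\mu(x+d;t)-p_\mu(x;t)|=\frac1{\pi\sqrt t}\,\Omega\Big(\frac d{\sqrt t}\Big),
$$
*where $\mu$ ranges over all probability measures on $\mathbb R$. The supremum is attained by a measure supported on at most two points.*

(ii) *$\Omega(d)/d^{1/3}\to\sqrt3/2$ as $d\searrow0$.*

(iii) *The best constant in (1.5) is $C=2^{-1/6}$. For $t=1$, it is attained at $x=-1/4$, $y=-3/4$ by*
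$$
\mu=\Big(\frac12+\frac5{4\sqrt{13}}\Big)\delta_{\sqrt{13}/4}+\Big(\frac12-\frac5{4\sqrt{13}}\Big)\delta_{-\sqrt{13}/4}.\tag{1.9}
$$

(iv) *The inequality (1.5) with $C=\sqrt3/2$ also fails for some symmetric $\mu$.*

**Remark 3** The critical constant of [8], the best constant and Biane's constant are, in this order,
$$
\sqrt3/2=0.866\ldots,\qquad 2^{-1/6}=0.890\ldots,\qquad(3/4)^{1/3}=0.908\ldots.
$$

All proofs are in Section 2. Subsection 2.1 collects identities on the real axis, and Subsections 2.2 and 2.3 prove Theorem 1.1. Theorem 1.2, Proposition 1.3 and Theorem 1.4 are proved in Subsections 2.4, 2.5 and 2.6. Section 3 lists the questions that remain.

## 2 Proofs of Theorems and Proposition

### 2.1 The equation for the Green's function on the real axis

By (1.1), dilating $x$, $t$ and $\xi$ by a common factor divides the density by that factor. In Subsections 2.1–2.5 we may therefore assume $rt=1$. We write $\rho(x)=\rho_\xi(x;r,t)$ and
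$$
\kappa=\frac{1-r}r,\qquad B=1-G(z),\qquad w=zB^2-\kappa B.
$$
Here $w$ is the usual subordination variable [7, 11]. Equation (1.1) becomes
$$
1-\frac1B=\int\frac{\xi(ds)}{s-w}.\tag{2.1}
$$
At a point $z=x>0$ with $\rho(x)>0$ we have $\Im B=\pi\rho(x)$, and we put
$$
\sigma=2\Re B-\frac\kappa x,\qquad E=x|B|^2,\qquad Q(s)=|s-w|^2.
$$
Since $B^2=2B\,\Re B-|B|^2$,
$$
w=x\sigma B-E.\tag{2.2}
$$

**Lemma 2.1** *If $x>0$ and $\rho(x)>0$, then $\sigma\ge1$, $\Im w>0$, and (2.1) holds at $z=x$. Moreover,*
$$
\int\frac{d\xi}Q=\frac1{\sigma E},\qquad\int\frac{s+E}Q\,d\xi=1,\qquad\int\frac sQ\,d\xi=1-\frac1\sigma.\tag{2.3}
$$

*Proof* For $z\in\mathbb C^+$ the left side of (2.1) has positive imaginary part, so $\Im w>0$. Hence
$$
\int\frac{s\,\xi(ds)}{s-w}=1+w-\frac wB=1+\kappa+w-zB
$$
has nonnegative imaginary part. Letting $z\to x$ and using (F2), we obtain $\Im w\ge x\Im B>0$. Thus (2.1) passes to the limit, and $\sigma\ge1$ by (2.2). Now (2.1) reads
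$$
1-\frac{x\bar B}E=\int\frac{s+E-x\sigma\bar B}{Q}\,d\xi .
$$
Since $1$ and $\bar B$ are linearly independent over $\mathbb R$, the first two identities in (2.3) follow. They imply the third. ∎

### 2.2 An inequality for random variables in the unit interval

Theorem 1.1 will be reduced to the following lemma. Expectation is denoted by $\langle\cdot\rangle$.

**Lemma 2.2** *Let $b=\beta+iv$ with $\beta>1/2$ and $v>0$, and let $\theta$ be a random variable with values in $[0,1]$. Put*
$$
q=\langle|b-\theta|^2\rangle,\qquad P=\langle(b-\theta)^2\rangle,\qquad I=P+\langle b-\theta\rangle.
$$
*Then $\Im I>0$ and*
$$
\frac{2v}q\,\Big|\Re\frac{b^2P}I\Big|\le R:=1+\frac q{2\beta-1}.\tag{2.4}
$$

*Proof* Let $\tau\le1/4$ be the variance of $\theta$, and put
$$
\alpha=\langle\beta-\theta\rangle,\qquad m=\langle1-\theta\rangle,\qquad g=\langle(1-\theta)(2\beta-\theta)\rangle,\qquad f=1+2\alpha.
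$$
Then $0\le g\le2\beta m$ and $f=2\beta-1+2m>0$. We have $q=\alpha^2+v^2+\tau$, $P=q-2v^2+2i\alpha v$, and $I=X+iY$ with
$$
X=q-2v^2+\alpha,\qquad Y=vf>0.
$$
Expanding the squares in $\theta$ gives
$$
X=\beta^2-\beta-v^2+g,\qquad q+2\beta-1=|b|^2+g-m.\tag{2.5}
$$

Using $2\alpha^2+2v^2-q=q-2\tau$, we find
$$
P\bar I=qX+v(q-2\tau)(2v+i).
$$
By the first identity in (2.5),
$$
\begin{aligned}
\Re(b^2P\bar I)&=(\beta^2-v^2)qX+2v^2(q-2\tau)(\beta^2-\beta-v^2)\\
&=(|b|^2q-4v^2\tau)X-2v^2g\,(q-2\tau).
\end{aligned}
$$
Therefore
$$
\frac{2v}q\,\Re\frac{b^2P}I=\frac{2c_1XY+c_2Y^2}{X^2+Y^2},\qquad
c_1=\frac{|b|^2-4v^2\tau/q}f,\quad c_2=-\frac{4vg}{f^2}\Big(1-\frac{2\tau}q\Big).
$$
This is a Rayleigh quotient, and it lies between the two roots of $\lambda^2-c_2\lambda-c_1^2=0$. Both roots belong to $[-R,R]$ if
$$
c_1^2+|c_2|R\le R^2.\tag{2.6}
$$

It remains to prove (2.6). Since $q\ge v^2+\tau\ge2v\sqrt\tau$,
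$$
0\le4v^2\tau/q\le2v\sqrt\tau\le v\le2\beta v\le|b|^2 .
$$
Thus $|c_1|\le|b|^2/f$. Since $0\le\tau\le q$, we also have $|c_2|\le4vg/f^2$. On the other hand, the second identity in (2.5) and the bound $m\ge g/(2\beta)$ give
$$
fR=|b|^2+g+m(2R-1)\ge|b|^2+\frac{g\,(2\beta-1+2R)}{2\beta}\ge|b|^2+\frac{gR}\beta .
$$
Squaring and using $|b|^2\ge2\beta v$, we obtain $f^2R^2\ge|b|^4+4vgR$. This implies (2.6). ∎

### 2.3 Proof of Theorem 1.1

Here $\kappa>0$. Fix $x>0$ with $\rho(x)>0$, and put
$$
b=\beta+iv:=\frac B\sigma,\qquad\theta(s):=\frac E{s+E}\in(0,1],\qquad n:=\int\frac{(s+E)^2}{Q^2}\,d\xi .
$$
Then $2\beta-1=\kappa/(x\sigma)>0$ and $\pi\rho=\sigma v$. The number $n$ is finite because $\Im w>0$. By the Cauchy–Schwarz inequality and the second identity in (2.3), $n\ge1$.

We regard $\theta$ as a random variable under the probability measure $n^{-1}(s+E)^2Q^{-2}\,\xi(ds)$, and define $q,P,I$ as in Lemma 2.2. Since $x\sigma B=E/\bar b$, (2.2) gives
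$$
\frac{s-w}{s+E}=\frac{\bar b-\theta}{\bar b}.
$$
It follows that
$$
\int\frac{d\xi}Q=\frac{nq}{|b|^2},\qquad\int\frac{d\xi}{(s-w)^2}=\int\frac{(s-\bar w)^2}{Q^2}\,d\xi=\frac{nP}{b^2}.\tag{2.7}
$$
Comparing the first of these with (2.3), and using $E=x\sigma^2|b|^2$, we get
$$
nq\,x\sigma^3=1.\tag{2.8}
$$

To compute $\rho'$, consider the holomorphic functions on $\mathbb C^+$
$$
h(\zeta)=1-\int\frac{\xi(ds)}{s-\zeta},\qquad Z(\zeta)=\zeta h(\zeta)^2+\kappa h(\zeta).
$$
On the open set $\{x>0:\rho(x)>0\}$ we have $h(w)=1/B$ and $Z(w)=x$. Also $2wh(w)+\kappa=2xB-\kappa=x\sigma(1+2iv)$. By (2.7), (2.8) and the identity $P-q=2iv\langle b-\theta\rangle$,
$$
Z'(w)=\frac1{\sigma^2b^2}\Big\{1-(1+2iv)\frac Pq\Big\}=-\frac{2ivI}{\sigma^2b^2q}.
$$
This is nonzero by Lemma 2.2. Since $w$ is continuous in $x$, the inverse function theorem shows that it is analytic in $x$, and
$$
\frac{dB}{dx}=\frac{B^2}{Z'(w)}\int\frac{d\xi}{(s-w)^2}=\frac{i\sigma}{2vx}\,\frac{b^2P}I .
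$$
Taking imaginary parts and using (2.8) again, we arrive at
$$
4\pi^3x^2\rho^2\rho'=\frac1n\cdot\frac{2v}q\,\Re\frac{b^2P}I .
$$
By (2.8), $q/(2\beta-1)=1/(\kappa n\sigma^2)$. Lemma 2.2 therefore yields
$$
4\pi^3x^2\rho^2|\rho'|\le\frac1n\Big(1+\frac1{\kappa n\sigma^2}\Big)\le1+\frac1\kappa=\frac1{1-r},
$$
which is (1.6).

Equality forces $\sigma=1$, and then $\xi=\delta_0$ by the third identity in (2.3). For $\xi=\delta_0$ and general $t$, put $\chi=\{(1-r)^2t/x-(1+r)\}/(2\sqrt r)$. Then (1.2) gives
$$
\rho=\frac{\sqrt{1-\chi^2}}{\pi\sqrt r\,(1-r)t},\qquad x^2\rho^2|\rho'|=\frac{2|\chi|\sqrt{1-\chi^2}}{4\pi^3(1-r)r^2t^2}.
$$
So equality holds exactly when $\chi=\pm1/\sqrt2$, which gives the two stated points.

Finally, regard $\rho^3$ as a function of $1/x$. It is continuous, and (1.6) bounds its derivative by the constant in (1.7) wherever it is nonzero. This proves (1.7). The constant is optimal because the derivative attains it for $\xi=\delta_0$. ∎

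### 2.4 Proof of Theorem 1.2

Now $\kappa\ge0$. Fix $x>0$ and define, for $\sigma\ge1$,
$$
\ell(\sigma)=\frac12\Big(\sigma-2+\frac\kappa x\Big),\qquad J(\sigma)=(\sigma-1)\Big(\sigma-1+\frac\kappa x\Big),
$$
$$
F(\sigma)=\frac1{x\sigma}-\ell(\sigma)^2,\qquad A(\sigma)=1-\frac1\sigma+xJ(\sigma).
$$
The function $A$ is an increasing bijection from $[1,\infty)$ to $[0,\infty)$. Let $\sigma_a=A^{-1}(a)$.

Suppose that $\rho(x)>0$ and $a(\xi)\ge a$, and let $\sigma$ be as in Subsection 2.1. Then
$$
|G|^2=\pi^2\rho^2+\ell(\sigma)^2,\qquad|B|^2=|G|^2+\sigma-1+\kappa/x.
$$
We apply the Cauchy–Schwarz inequality to (2.1) in two ways:
$$
\frac{|G|^2}{|B|^2}\le\int\frac{d\xi}Q,\qquad a\,\frac{|G|^2}{|B|^2}\le\int\frac sQ\,d\xi .
$$
The second uses $a\int s^{-1}d\xi\le1$ when $a>0$, and is trivial when $a=0$. By (2.3), these inequalities become
$$
|G|^2\le\frac1{x\sigma},\tag{2.9}
$$
$$
\{1-(1-a)\sigma\}\,|G|^2\le J(\sigma).\tag{2.10}
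$$
Equality holds in (2.9) if and only if $\xi$ is a point mass. For $\xi=\delta_a$, both are equalities.

**Lemma 2.3** *For every $a\ge0$, $\ \pi^2\rho(x;r,t,a)^2=\max\{F(\sigma_a),0\}$.*

*Proof* If $\rho(x;r,t,a)>0$, equality in (2.9) and (2.10) gives $A(\sigma)=a$ and $\pi^2\rho^2=F(\sigma_a)$.

Conversely, suppose $F(\sigma_a)>0$, and put $B_0=1+\ell(\sigma_a)+i\sqrt{F(\sigma_a)}$. Then $|B_0-1|^2=1/(x\sigma_a)$, so
$$
(xB_0^2-\kappa B_0)+\frac{B_0}{B_0-1}=(x\sigma_aB_0-x|B_0|^2)+1+x\sigma_a(\bar B_0-1)=A(\sigma_a)=a.
$$
Thus, at $z=x$, $B_0$ is a root of the cubic $(B-1)(a-zB^2+\kappa B)=B$, which is (2.1) for $\xi=\delta_a$. For $z=x+i\varepsilon$, this cubic has a root $B_\varepsilon$ tending to $B_0$ as $\varepsilon\searrow0$. For small $\varepsilon$, the number $1-B_\varepsilon$ satisfies both sign conditions in (F1), so it equals $G(z)$. Hence $\pi\rho(x;r,t,a)=\Im B_0$. ∎

*Proof of Theorem 1.2* In our normalization $0\le a\le1$. We may assume $\rho(x)>0$.

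If $\sigma\ge\sigma_a$, put $a'=A(\sigma)\ge a$. By (2.9) and Lemma 2.3,
$$
\pi^2\rho(x)^2\le F(\sigma)=\pi^2\rho(x;r,t,a')^2.\tag{2.11}
$$

If $\sigma<\sigma_a$, then $a>0$. The function $D(\sigma)=1-(1-a)\sigma$ is nonincreasing, with $D(1)=a\le1$ and $D(\sigma_a)=x\sigma_aJ(\sigma_a)>0$. So on $[1,\sigma_a]$,
$$
\Big(\frac JD-\ell^2\Big)'\ge J'-\ell=\frac{3\sigma-2}2+\frac\kappa{2x}>0.
$$
The value of $J/D-\ell^2$ at $\sigma_a$ is $F(\sigma_a)$. By (2.10) and Lemma 2.3,
$$
\pi^2\rho(x)^2\le\frac{J(\sigma)}{D(\sigma)}-\ell(\sigma)^2<F(\sigma_a)=\pi^2\rho(x;r,t,a)^2.\tag{2.12}
$$
This proves (i).

The range in (ii) is $x\le\kappa+27/16$. We have
$$
2x\sigma^2F'(\sigma)=\sigma^2(2x-\kappa-x\sigma)-2.\tag{2.13}
$$
If $x\le\kappa$, this is negative for all $\sigma\ge1$. If $\kappa<x\le\kappa+27/16$, then for $\sigma\ge1$
$$
\sigma^2(2x-\kappa-x\sigma)\le(x-\kappa)\,\sigma^2(2-\sigma)\le\frac{27}{16}\cdot\frac{32}{27}=2,
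$$
with equality possible only at $\sigma=4/3$. In both cases $F$ is strictly decreasing on $[1,\infty)$, and (2.11) and (2.12) give the inequality in (ii). Equality requires $\sigma=\sigma_a$ and equality in (2.9). Then $\xi$ is a point mass, and its position is $A(\sigma)=a$ by the first part of the proof of Lemma 2.3. ∎

### 2.5 Proof of Proposition 1.3

We use Subsection 2.4 with $\kappa=0$ and $a=t=1$.

(i) The equation $A(\sigma_1)=1$ reads $x\sigma_1(\sigma_1-1)^2=1$. Hence $\sigma_1$ is decreasing in $x$, and it equals $1+1/\sqrt3$ at $x=x_*$. The right side of (2.13) is $x\sigma^2(2-\sigma)-2$. It is strictly decreasing for $\sigma\ge4/3$, and its value at $\sigma_1$ is $(\sigma_1-1)^{-2}-3$.

If $x\le x_*$, then $\sigma_1>4/3$ and this value is nonpositive. So $F$ is decreasing on $[\sigma_1,\infty)$, and (2.11) and (2.12) give the inequality.

If $x>x_*$, then $F'(\sigma_1)>0$, $\sigma_1<2$ and $F(2)=1/(2x)>0$. So some $\sigma>\sigma_1$ satisfies $F(\sigma)>\max\{F(\sigma_1),0\}$. By Lemma 2.3, the inequality fails for $\delta_{a'}$ with $a'=A(\sigma)>1$.

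(ii) Assume $V:=\pi\rho(x)>0$, and put $k=\sigma-1$, so that $\ell=(k-1)/2$. By (2.10),
$$
V^2\le k^2-\ell^2=\tfrac14(3k-1)(k+1),
$$
and in particular $k>1/3$. By (2.9), $xV^3\le V^3/\{(k+1)(V^2+\ell^2)\}$, and the right side is increasing in $V$. Hence
$$
x^2V^6\le\frac{27}{64}\cdot\frac{(k-\frac13)^3(k+1)}{k^4}<\frac{27}{64},
$$
by the inequality of arithmetic and geometric means. Thus $V<\frac{\sqrt3}2x^{-1/3}$. ∎

### 2.6 A two-point moment problem and proof of Theorem 1.4

Biane's differential inequality uses (F3) at a single point. We use it at two points at once. This leads to a truncated moment problem, whose extremal measures have few atoms, as in the classical theory [10].

Let $U>0$, $u_1=U/2$, $u_2=-U/2$ and $v_1,v_2\ge0$. Put
$$
Q_j(s)=(s-u_j)^2+v_j^2,\qquad T(s)=(s-u_1)Q_2(s)-(s-u_2)Q_1(s),
$$
$$
S=v_1^2+v_2^2,\qquad\Delta=v_1^2-v_2^2,\qquad\Pi=U^4+2SU^2+\Delta^2.
$$
Then $Q_1-Q_2=\Delta-2Us$ and $Q_1+Q_2=2s^2+U^2/2+S$. For a positive measure $\nu$ with moments $\nu_k=\int s^k\,d\nu$, the conditions $\int Q_1\,d\nu=\int Q_2\,d\nu=1$ are therefore equivalent to
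$$
\nu_1=\frac{\Delta}{2U}\,\nu_0,\qquad\nu_2=1-\Big(\frac{U^2}4+\frac S2\Big)\nu_0.\tag{2.14}
$$

**Lemma 2.4** *Let $\nu$ be a finite positive measure with finite fourth moment satisfying (2.14). Put $d=U-\int T\,d\nu$ and $L=\int Q_1Q_2\,d\nu$. Then*
$$
2Ud=\nu_0\Pi,\qquad d\le2U,\qquad\Pi\le Ud\,(2L+2U^2-Ud).
$$
*The last inequality is an equality if $s^2$ is constant on the support of $\nu$.*

*Proof* Since $T=-s(Q_1-Q_2)-\frac U2(Q_1+Q_2)$, (2.14) gives
$$
d=2U+\int s(Q_1-Q_2)\,d\nu=2U+\Delta\nu_1-2U\nu_2=\frac{\nu_0\Pi}{2U}.
$$
Because $\int(Q_1-Q_2)\,d\nu=0$,
$$
0\le\int(Q_1-Q_2)^2d\nu=-2U\int s(Q_1-Q_2)\,d\nu=2U(2U-d).
$$
Finally, the Cauchy–Schwarz inequality gives
$$
4=\Big(\int(Q_1+Q_2)\,d\nu\Big)^2\le\nu_0\int(Q_1+Q_2)^2d\nu=\nu_0\{4L+2U(2U-d)\},
$$
with equality if $s^2$ is constant. Substituting $\nu_0=2Ud/\Pi$ completes the proof. ∎

*Proof of Theorem 1.4* In (i)–(iii) we may take $t=1$, by scaling.

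(i) Take two points $\psi_1(u_1)>\psi_1(u_2)$ at distance $d$. After translating $\mu$, we may assume $u_1=-u_2=U/2>0$. Let $v_j=\pi p_\mu(\psi_1(u_j);1)$, and assume that $v_1$ and $v_2$ are not both zero. Put $\nu=\mu/(Q_1Q_2)$. By (F3), $\nu$ is finite and
$$
\int Q_1Q_2\,d\nu=1,\qquad d=U-\int T\,d\nu .
$$
If $v_1,v_2>0$, then (F3) also gives $\int Q_1\,d\nu=\int Q_2\,d\nu=1$.

If $v_2=0$, we know only that $\int Q_2\,d\nu=1$ and $\int Q_1\,d\nu\le1$. In that case we add to $\nu$ a multiple of $\delta_{u_2}$ so that $\int Q_1\,d\nu=1$. The other integrals do not change, because $Q_2$ and $T$ vanish at $u_2$. The case $v_1=0$ is symmetric.

Thus Lemma 2.4 applies with $L=1$. For $V=|v_1-v_2|$ we have $S\ge V^2$ and $|\Delta|\ge V^2$, so
$$
(U^2+V^2)^2\le\Pi\le Ud\,(2+2U^2-Ud),\qquad U\ge d/2.
$$
Hence $V\le\Omega(d)$.

Conversely, given $d>0$, let $U$ be a maximizer in (1.8), and take $v_1=\Omega(d)$ and $v_2=0$. Then
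$$
\Pi=(U^2+\Omega(d)^2)^2=Ud\,(2+2U^2-Ud).\tag{2.15}
$$
Set $\nu_0=2Ud/\Pi$, and define $\nu_1>0$ and $\nu_2$ by (2.14). We have
$$
\nu_2-\frac{\nu_1^2}{\nu_0}=1-\frac{\nu_0\Pi}{4U^2}=1-\frac d{2U}\ge0.
$$
So, with $s_0=\sqrt{\nu_2/\nu_0}>0$,
$$
\nu=\frac12\Big(\nu_0+\frac{\nu_1}{s_0}\Big)\delta_{s_0}+\frac12\Big(\nu_0-\frac{\nu_1}{s_0}\Big)\delta_{-s_0}
$$
is a positive measure with these three moments. Lemma 2.4 gives $U-\int T\,d\nu=d$. Its equality case, compared with (2.15), gives $L=1$.

Thus $\mu=Q_1Q_2\,\nu$ is a probability measure with $\int d\mu/Q_1=1$ and $\int d\mu/Q_2\le1$. By (F3), $\pi p_\mu$ takes the values $\Omega(d)$ and $0$ at $\psi_1(u_1)$ and $\psi_1(u_2)$, and these two points are at distance $d$. This proves (i).

(ii) Substituting $U=\lambda d^{1/3}$ in (1.8), we get
$$
d^{-2/3}\Omega(d)^2=\max_{\lambda\ge d^{2/3}/2}\Big\{\sqrt{2\lambda+2\lambda^3d^{2/3}-\lambda^2d^{4/3}}-\lambda^2\Big\}.
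$$
For $d\le1$ the expression in braces is negative when $\lambda\ge3$, so only bounded $\lambda$ matter. By uniform convergence, the maximum tends to $\max_{\lambda\ge0}(\sqrt{2\lambda}-\lambda^2)=3/4$.

(iii) With $V=\Omega(d)$, equation (2.15) can be rearranged as
$$
2U\,(d-\sqrt2\,V^3)=U^2(U-d)^2+V^2(V-\sqrt2\,U)^2 .
$$
Hence $\Omega(d)^3\le d/\sqrt2$, which gives (1.5) with $C=2^{-1/6}$.

For $d=1/2$, the choice $U=1/2$ in (1.8) gives the value $1/2$. So $\Omega(1/2)=1/\sqrt2$ and equality holds. In this case the construction in (i) has $\nu_0=8/9$, $\nu_1=4/9$ and $s_0=\sqrt{13}/4$, and $Q_1Q_2=1+s/4$ at $s=\pm s_0$. This gives the measure (1.9), for which $\psi_1(1/4)=-1/4$ and $\psi_1(-1/4)=-3/4$.

(iv) Take
$$
t=\frac{809}{955},\qquad\mu=\frac{736}{809}\,\delta_0+\frac{73}{1618}\,(\delta_{\sqrt2}+\delta_{-\sqrt2}),
$$
and put
$$
H(\omega)=\omega+t\int\frac{\mu(ds)}{\omega-s}=\omega+\frac{736}{955\,\omega}+\frac{73\,\omega}{955\,(\omega^2-2)}.
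$$
Then $H'(1)=0$ and $H(1)=1618/955$. For $\omega_0=\frac12+i\sqrt{11/20}$ we have $|\omega_0|^2=4/5$ and $|\omega_0^2-2|^2=146/25$. Hence
$$
955\,H(\omega_0)=955\,\omega_0+920\,\bar\omega_0+(10\,\bar\omega_0-25\,\omega_0)=930.
$$
The relations $H'(1)=0$ and $\Im H(\omega_0)=0$ say that $t\int|\omega-s|^{-2}\mu(ds)=1$ at $\omega=1$ and at $\omega=\omega_0$. By (F3), $p_\mu(y;t)=0$ at $y=1618/955$, and $p_\mu(x;t)=\sqrt{11/20}/(\pi t)$ at $x=930/955$. Therefore
$$
\frac{\pi^3t^2\,|p_\mu(x;t)-p_\mu(y;t)|^3}{|x-y|}=\Big(\frac{11}{20}\Big)^{3/2}\frac{955^2}{809\cdot688}>0.668>\frac{3\sqrt3}8 .
$$
This proves (iv). ∎

## 3 Concluding Remarks

The three-parametric MP density was introduced as an exactly solvable example. The results above show that it also sets limits for general solutions of the same flow. For $r<1$, its member with $a=0$ is the unique extremal of the gradient bound (1.6). Its members with $a\le rt$ are pointwise maximal on an explicit interval, given a lower bound on the harmonic mean. For $r=1$, its critical amplitude $\sqrt3/(2\pi)$ is optimal at the origin up to the critical time. The same amplitude governs the uniform modulus of continuity of semicircular convolutions at short distances, and Theorem 1.4 shows that it is exceeded at finite distances.

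Three questions remain.

1. For symmetric $\mu$, that is, for the chiral densities (1.4), we have shown only that the best constant $C$ in (1.5) lies between $0.874$ and $2^{-1/6}$.
2. For $r<1$, Theorem 1.1 gives the best Lipschitz constant of $\rho_\xi^3$ in the variable $1/x$. We have not determined the full modulus of continuity of $\rho_\xi$.
3. The interval in Proposition 1.3 (i) is exact, but we do not claim that the ranges of $a$ and $x$ in Theorem 1.2 are the largest possible.
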